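# Learning Gaussians from Samples Missing at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a multivariate Gaussian to incomplete records is a basic problem in statistics and machine learning. The standard assumption is that entries are *missing at random* (MAR): which entries are observed may depend on the observed values, but not on the others. Polynomially many records then suffice for near-optimal prediction. We ask whether polynomial time suffices as well.

We show that it does not, assuming the hardness of learning parity with noise. We construct a family of Gaussians and a single MAR mechanism for which the optimal predictor explains 98% of the variance of a target column, while no polynomial-time learner explains 1%. The learner knows the mechanism and may output any efficiently computable predictor. The condition number is polynomial, and every pair of columns is observed together with inverse-polynomial probability. We also show, unconditionally, that such pairwise overlap can leave a well-conditioned $d\times d$ covariance matrix undetermined until $2^{\Omega(\sqrt d)}$ records are seen.

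Both lower bounds use mechanisms that react to exponentially small changes in the data. We give a polynomial-time algorithm for every unknown sequential mechanism that is stable under inverse-polynomial perturbations. It uses the order in which entries were observed and needs no complete records.

## 1 Introduction

Incomplete data are routinely analyzed by fitting a Gaussian model and predicting each missing entry by its conditional mean. The justification is a result of Rubin (1976): when data are missing at random, the missingness mechanism factors out of the likelihood and can be ignored. The remaining likelihood is usually optimized by EM (Dempster et al., 1977). It is not concave, and EM comes with no general guarantee of finding its maximum.

In this paper, we study whether *any* polynomial-time algorithm can learn from such data. We focus on mechanisms that observe one entry at a time and choose the next entry from the values seen so far. For example, a physician orders a test after seeing earlier results, and an adaptive exam chooses a question after seeing earlier answers. These mechanisms are always MAR. They can produce exponentially many patterns and no complete record.

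Efficient algorithms are known in several neighboring settings. If entries are missing *completely* at random (MCAR), each covariance can be estimated from the records containing both entries (Lounici, 2014; Cai and Zhang, 2016). If the patterns are nested, the likelihood factors into regressions (Anderson, 1957). Recent work of Bhattacharyya et al. (2025) handles self-censoring, as well as linear threshold mechanisms with *known* covariance. To our knowledge, the MAR case with unknown covariance has remained open. Two observations explain the difficulty.

1. A lower bound has little room to hide information. Each new entry is drawn from its true conditional law, so the data appear to reveal the covariance matrix one regression at a time.
2. This does not immediately give an algorithm. Each regression uses estimates from the previous ones, so errors can grow exponentially with the length of a record.

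For the first issue, we show that a mechanism can *steer conditional means to zero*. It reads weakly correlated entries, choosing their strengths adaptively, until their contributions cancel those of the earlier entries. The signs of correlations then become invisible, although they still affect conditional covariances. We use this to place a hidden parity in the conditional covariance of two entries.

For the second issue, we show that a stable mechanism has inverse-polynomial Fisher information. After each regression step, a local convex optimization then restores the error to a fixed level.

**Table 1.** Learning Gaussians from incomplete records with inverse-polynomial pairwise overlap.

| Mechanism | Goal | Result (Reference) |
|---|---|---|
| MCAR | Covariance | Polynomial time (Cai and Zhang, 2016) |
| Self-censoring | Covariance | Polynomial time (Bhattacharyya et al., 2025) |
| Sequential MAR, known | Prediction | Polynomially many records, but computationally hard (Theorem 3.2) |
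| Sequential MAR, known | Covariance | $2^{\Omega(\sqrt d)}$ records needed (Theorem 3.3) |
| Stable sequential MAR, unknown | Covariance | Polynomial time (Theorem 3.5) |

**Summary of contributions.**

1. We prove that prediction from well-specified Gaussian MAR data is computationally hard, even for improper learners.
2. We prove that pairwise overlap, which suffices for covariance estimation under MCAR, does not give polynomial sample complexity under MAR.
3. We give a polynomial-time algorithm for stable sequential mechanisms, and show that polynomial dependence on the stability parameter is necessary.

The first result rests on a cryptographic assumption and uses a condition number that grows polynomially. The algorithm assumes a known mean and a recorded order of observation. We have not optimized any of the exponents.

**Organization.** Section 2 gives the setup, and Section 3 states the results. Section 4 presents the proof ideas and two extensions. Sections 5 and 6 discuss related work and open questions. The full proofs are in Appendices A–C.

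## 2 Preliminaries and Notations

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $I\preceq\Sigma\preceq\kappa I$. A *sequential mechanism* repeatedly either reads a new coordinate or stops. Each decision depends on the values read so far and on random coins independent of $x$. A *record* consists of the sequence $\tau=(i_1,\dots,i_k)$ of indices read and the values $x_\tau$. The learner receives independent records. The *overlap* of a pair $\{i,j\}$, with $i=j$ allowed, is the probability that both are read.

**Claim 2.1 (Ignorability).** A record has density $\pi_\tau(x_\tau)\,\mathcal N(x_\tau;0,\Sigma_\tau)$, where $\pi_\tau$ does not depend on $\Sigma$. Given the history and the next index, any variables jointly Gaussian with $x$ have their usual Gaussian conditional law given the values read.

Indeed, the probability of any sequence of decisions given $x$ is a product of factors that involve only values already read. In particular, sequential mechanisms are MAR.

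**Prediction.** Fix a target coordinate $y$. A predictor $f$ maps the history just before $y$ is read to a real number. Its *score* is the fraction of variance that it explains:
$$
\operatorname{Score}(f)=\frac{\mathbb E\big[(y^2-(y-f)^2)\,\mathbf 1\{y\text{ is read}\}\big]}{\operatorname{Var}(y)}.
$$
The zero predictor has score $0$. By Claim 2.1, the score is maximized by $f^\star=\Sigma_{yT}\Sigma_T^{-1}x_T$, where $T$ is the set read before $y$.

**Notations.** We write $\Sigma_T$ for a principal submatrix and $\mathrm{TV}$ for total variation distance. We often use the following consequence of Pinsker's inequality:
$$
\mathrm{TV}\big(\mathcal N(Ch,C),\mathcal N(0,C)\big)\le\tfrac12\sqrt{h^\top Ch}.\tag{1}
$$
Algorithms are described in real arithmetic. Our reduction compares with thresholds only variables whose densities are at most exponential in its size parameter. Polynomially many bits therefore implement it with exponentially small error.

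## 3 Hardness and Recovery Guarantees

### 3.1 Computational Hardness

We use the decision version of learning parity with noise (LPN) at an inverse-polynomial noise rate (Blum et al., 1993; Alekhnovich, 2003).

**Assumption 3.1.** There is a constant $c\in(0,1)$ for which the following holds. Draw $s\in\{0,1\}^m$ uniformly. An LPN sample is a pair $(b,\tilde\chi)$, where $b\in\{0,1\}^m$ is uniform and $\tilde\chi$ equals $(-1)^{\langle b,s\rangle}$, flipped with probability $\eta=m^{-c}$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing independent LPN samples from samples with independent uniform labels.

**Theorem 3.2.** For every large $m$, there are a dimension $d=\operatorname{poly}(m)$, a target coordinate, a polynomial-time sequential mechanism, and matrices $I\preceq\Sigma_s\preceq\operatorname{poly}(m)I$ indexed by $s\in\{0,1\}^m$, with the following properties.

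1. For every $s$, every pair has overlap at least $1/\operatorname{poly}(m)$.
2. For every $s$, $\operatorname{Score}(f^\star)\ge0.98$. From $\operatorname{poly}(m)$ records, exhaustive search finds a predictor of score at least $0.97$ with probability $1-o(1)$.
3. Suppose Assumption 3.1 holds and $s$ is uniform. Any polynomial-time learner that outputs a polynomial-time predictor attains score at least $0.01$ with probability $o(1)$.

*Algorithmic implications.* The theorem applies to EM with any efficient initialization, to convex relaxations, and to neural networks trained on the observed entries. The mechanism does not depend on $s$, so knowing or modeling it cannot help. If the same patterns were drawn independently of the values, pairwise averages would give a near-optimal predictor in polynomial time.

### 3.2 Sample Complexity

The next result needs no computational assumption.

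**Theorem 3.3.** For infinitely many $d$, there are a sequential mechanism and two matrices $I\preceq\Sigma_+,\Sigma_-\preceq4I$ with the following properties. Under both matrices, every pair has overlap at least $d^{-6}$. One entry equals $+1$ in $\Sigma_+$ and $-1$ in $\Sigma_-$. Distinguishing the two with probability $2/3$ requires $2^{\Omega(\sqrt d)}$ records.

### 3.3 Efficient Recovery

Both obstacles disappear if a small perturbation of the data rarely changes which entries are read.

**Definition 3.4.** Let $\rho\in(0,1]$ and $x'=\sqrt{1-\rho^2}\,x+\rho\tilde x$, where $\tilde x$ is an independent copy of $x$. A mechanism is *$(\rho,\beta)$-stable* if its runs on $x$ and $x'$, with the same coins, read different sequences with probability at most $\beta$.

MCAR mechanisms are $(1,0)$-stable. A mechanism that consults only a fixed list of $L$ linear threshold tests is $(\rho,L\rho)$-stable. If the selection probabilities are $L$-Lipschitz in the observed values, as in logistic models, then sampling by inverse distribution functions makes the mechanism $(\rho,L\rho\operatorname{poly}(d,\kappa))$-stable.

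To describe the algorithm, say that step $t$ of a record *uses* the triple $(t,j,i)$ if $i_t=j$ and $i\in\{i_1,\dots,i_t\}$. To *cut* a record at a set $\mathcal A$ of triples is to end it just before the first step that uses a triple outside $\mathcal A$. Let $T_t$ be the set read in the first $t$ steps of a cut record, or its whole set if the record is shorter. Define
$$
E_t=\big\{\{i,j\}:(u,j,i)\in\mathcal A\text{ for some }u\le t\big\},\qquad
\mathcal L_t(\Gamma)=\log\det\Gamma_{T_t}+x_{T_t}^\top\Gamma_{T_t}^{-1}x_{T_t}.
$$
The loss $\mathcal L_t$ depends only on the entries of the symmetric matrix $\Gamma$ in $E_t$.

> **Algorithm 1: Likelihood continuation along the order of observation**
>
> **Input:** $2n$ records.
>
> **Require:** $\kappa,\alpha,\rho$. Set $\gamma=\alpha/(2d^3)$, $\lambda=\rho^4\gamma/(8\kappa^2)$ and $r=c_1\lambda/(d\kappa)$, for a small absolute constant $c_1$.
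>
> 1. Start with $\mathcal A=[d]^3$. While some triple of $\mathcal A$ is used by fewer than $\gamma n$ of the first $n$ records, cut at $\mathcal A$, delete it.
> 2. Cut the other $n$ records at $\mathcal A$, and use only these below.
> 3. For $t=1,\dots,d$:
>    - **Extend.** For each $j$ with $(t,j,j)\in\mathcal A$, let $N=\{i\ne j:(t,j,i)\in\mathcal A\}$. On the records with $i_t=j$, put $T=T_{t-1}$ and $\hat w=\hat\Sigma_T^{-1}x_T$, padded with zeros to $\mathbb R^N$. Estimate $\Sigma_{Nj}$ by the least-squares coefficient $\hat a$ of $x_j$ on $\hat w$. Estimate $\Sigma_{jj}$ by the average of $(x_j-\hat a^\top\hat w)^2+\hat a_T^\top\hat\Sigma_T^{-1}\hat a_T$. Use these estimates to fill in $\hat\Sigma$ on $E_t\setminus E_{t-1}$.
>    - **Refine.** Replace $\hat\Sigma$ by a minimizer, to accuracy $1/n$, of the average of $\mathcal L_t$ over the Frobenius ball of radius $r$ around $\hat\Sigma$.
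> 4. **Return** $\hat\Sigma$ on $E_d$.

**Theorem 3.5.** Let $\alpha,\epsilon\in(0,1)$, and suppose the mechanism is $(\rho,\alpha/(3000d^3))$-stable. Put $\Lambda=2d\kappa/(\alpha\rho)$. There is an absolute constant $C$ such that, for $n\ge\Lambda^C/\epsilon^2$, the following holds with probability at least $0.9$. Algorithm 1 runs in time $\operatorname{poly}(n)$, the set $E_d$ contains every pair of overlap at least $\alpha$, and
$$
|\hat\Sigma_{ij}-\Sigma_{ij}|\le\epsilon\quad\text{for all }\{i,j\}\in E_d.
$$

**Remark 3.6.** Polynomial dependence on $1/\rho$ is necessary. The mechanism of Theorem 3.3 satisfies the stability hypothesis with $\alpha=d^{-6}$ and $\rho=2^{-\Theta(\sqrt d)}$, and it requires $\Omega(\rho^{-1/2})$ records. See Appendix A.3.

## 4 Proof Techniques and Extensions

### 4.1 Main Proof Ideas

*Steering a conditional mean.* In both lower bounds, we set
$$
\zeta=2^{-m},\qquad \delta=m^{-7},\qquad c_0=m^{-3},\qquad J=2^{13}m.
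$$
We start from independent centered Gaussian latent variables. A *probe* $\ell$ is a linear function of them. Each probe has a *block* of coordinates of the form $c\ell+\xi$, where $c$ is the *loading* and all noises $\xi$ are independent standard Gaussians.

A block has one *main* coordinate with loading $1$. It also has $J+1$ *auxiliary* coordinates for each power of two $c\in[\zeta/16,c_0]$. Thus it has $\Theta(m^2)$ coordinates, and the sum $P$ of its squared auxiliary loadings is $O(m^{-5})$. The vector $x$ consists of all blocks. It is Gaussian with covariance at least $I$.

Reading values $x_i$ with loadings $c_i$ from a block multiplies the posterior density of the latent variables by a factor proportional to
$$
\exp\Big(\ell\sum_ic_ix_i-\frac{\ell^2}2\sum_ic_i^2\Big).\tag{2}
$$
Only the linear term depends on the sign of $\ell$. To cancel it, we *steer the block from* a number $D$ by repeating the following steps.

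- If $|D|\le\zeta$, stop with success.
- Otherwise, if $|D|>c_0$ or $J$ reads have been made, stop with failure.
- Otherwise, read a new auxiliary coordinate $x_i$ with loading $c\in(|D|/16,|D|/8]$, and replace $D$ by $D+cx_i$.

**Lemma 4.1.** Suppose steering starts from $|D|\le\delta$, with at least $J$ unread coordinates of each auxiliary loading. Conditionally on the latent variables and all earlier reads, it fails with probability $O(m^{-2}+|\ell|m^{-5/2})$.

*Proof sketch.* When $\ell=0$, the process $D$ is a martingale whose steps are proportional to its size. Such a martingale tends to zero exponentially fast. The loadings are too small for $\ell$ to have much effect.

*Transporting a parity.* A probe $\theta_v-g\theta_u$, with a hidden sign $g$, links two latent variables. If it is observed near zero, then $\theta_v\approx g\theta_u$. A chain of $m$ links therefore multiplies $m$ hidden signs. A given link is rarely near zero, so the mechanism tries many candidates for $v$. Steering then cancels the linear terms left by both the chosen link and the rejected ones. The resulting record can be simulated without the secret until its last entry, which needs only one noisy parity.

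*Curvature from stability.* Steering works by forcing a linear statistic to be almost zero. A stable mechanism cannot do this to linear or quadratic statistics. Write $\tau(x)$ for the sequence read, suppressing the coins.

**Lemma 4.2.** For a $(\rho,\beta)$-stable mechanism, there is an event $\mathcal G$, determined by $x$ and the coins, with $\Pr[\mathcal G^c]\le324\beta$ and the following property. For every family of polynomials $f_\tau$ of degree at most two,
$$
\mathbb E\,f_{\tau(x)}(x)^2\ge\tfrac12\,\mathbb E\Big[\mathbf 1_{\mathcal G}\operatorname{Var}_{\tilde x}f_{\tau(x)}(x')\Big].
$$

The linear case shows that the regressions in Algorithm 1 are well conditioned. The quadratic case shows that its loss is strongly convex near $\Sigma$, with the same modulus at every depth.

### 4.2 Extensions

First, stable mechanisms allow efficient prediction without any overlap assumption. Use the plug-in conditional mean when all required pairs lie in $E_d$, and predict zero otherwise. A record contains a pair outside $E_d$ with probability at most $d^2\alpha$. By Cauchy–Schwarz, these records cost at most $d\sqrt{3\alpha}$ in score.

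Second, LPN with constant noise gives hardness at polylogarithmic accuracy. In Appendix B, replace $V=100m$ by $V=m/\log^2m$. The optimal score is then $\Theta(1/\log^2m)$, and $|\mu|/\nu=O(1/\log m)$ in (5). Lemma B.3 now holds for every constant $\eta<1/2$. Since the error in (6) is $O(1/m)$, the same test with a rescaled threshold rules out any constant fraction of the optimal score.

## 5 Related Work

MAR and ignorability are due to Rubin (1976). Our sequential mechanisms correspond to the randomized monotone missingness processes of Robins and Gill (1997). Murray's discussion of Dempster et al. (1977) shows that the Gaussian likelihood with missing entries can have several modes. Ayme et al. (2022) study pattern-by-pattern prediction, at a cost governed by the complexity of the pattern distribution.

The closest algorithmic work is that of Bhattacharyya et al. (2025). Under self-censoring, each coordinate is hidden according to its own value, so each pair can be treated as a truncated Gaussian. In our setting, the selection of a pair can depend on any of exponentially many histories. Fotakis et al. (2021) estimate a Gaussian mean from coarse observations with known covariance. They give an algorithm for convex cells and prove hardness for nonconvex cells. Our observations specify affine subspaces, and the hardness comes from the unknown covariance.

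Verchand et al. (2026) study computational limits for Gaussian estimation when some of the missingness is not at random. Super-polynomial sample lower bounds for regression with partial missingness appear in arXiv:2612.36050. Hardt et al. (2014) prove hardness of low-rank completion for worst-case observed entries. Theorem 3.2 concerns independent records from a well-specified, ignorable model, and it applies to improper learners.

Several ingredients have precedents. Reductions from noisy parity to latent-variable models were given by Kearns et al. (1994) and Mossel and Roch (2005). Steering is related to sampling to a foregone conclusion (Anscombe, 1954) and to the localization of controlled martingales (Gurel-Gurevich et al., 2014). Our conversion of a noisy bit into a Gaussian is in the spirit of the kernels of Ma and Wu (2015) and Brennan et al. (2018).

## 6 Conclusion

A MAR mechanism does not change the Gaussian likelihood function, but it can make learning computationally infeasible. For sequential mechanisms with a recorded order, this requires extreme sensitivity to the observed values, since stable mechanisms admit a polynomial-time algorithm.

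Two questions remain open. Is prediction still hard when the condition number is bounded by a constant? Can stable mechanisms be handled efficiently when the order of observation is not recorded?

## References

- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*, 1957.
- F. J. Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 1954.
- A. Ayme, C. Boyer, A. Dieuleveut, and E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.
- A. Bhattacharyya, C. Daskalakis, T. Gouleakis, and Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.
- A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.
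- M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- T. T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Analysis*, 2016.
- A. Dempster, N. Laird, and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm (with discussion). *JRSS B*, 1977.
- D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.
- O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.*, 2014.
- M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
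- K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Stat.*, 2015.
- E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- J. Robins and R. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 1997.
- D. Rubin. Inference and missing data. *Biometrika*, 1976.
- K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.
- Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.

## Appendix A. Proof of Theorem 3.3

### A.1 Proof of Lemma 4.1

For every real $u$,
$$
|1+u|^{1/2}\le1+\frac u2-\frac{u^2}8+\frac{u^3}{16}+u^4.
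$$
For $u\ge-1$, this follows from Taylor's theorem, because the fourth derivative of $\sqrt{1+u}$ is negative. For $u=-v\le-1$, the right side is at least $1+5v^4/16$, while the left side is at most $v/2$.

Hence, for a standard Gaussian $\xi$ and $a\in(1/16,1/8]$,
$$
\mathbb E|1+a\xi|^{1/2}\le1-\frac{a^2}8+3a^4\le1-2^{-12}.
$$

Suppose first that $\ell=0$. Each read multiplies the conditional expectation of $|D|^{1/2}$ by at most $1-2^{-12}$. By the maximal inequality for nonnegative supermartingales, $|D|$ exceeds $c_0$ with probability at most $\sqrt{\delta/c_0}=m^{-2}$. By Markov's inequality, the probability of making $J$ reads and ending with $|D|>\zeta$ is at most
$$
(1-2^{-12})^J\sqrt{\delta/\zeta}\le e^{-2m}2^{m/2}\le2^{-m}.
$$

For general $\ell$, the unread auxiliary coordinates are shifted by a vector of norm at most $|\ell|\sqrt P$. By (1), this changes the failure probability by $O(|\ell|m^{-5/2})$. ∎

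### A.2 Observing Every Pair

The *overlap procedure* chooses an ordered pair $(i,j)$ of distinct coordinates uniformly and reads $x_i$.

- If $j$ is in the same block as $i$, it reads $x_j$.
- Otherwise, if $|c_ix_i|\le\delta$, it steers the block of $i$ from $c_ix_i$, and reads $x_j$ on success.

It then stops.

**Lemma A.1.** Suppose all probes have variance at most $2\sigma^2$, where $\sigma\ge1$. The overlap procedure gives every pair overlap $\Omega(\delta/(\sigma d^2))$. If two models have the same probe variances and the same *squared* covariances between probes, their record laws are within total variation $O(\sigma\zeta)$.

*Proof.* Let $\ell$ and $\ell'$ be the probes of $i$ and $j$. We have $|\ell|\le1$ with probability $\Omega(1/\sigma)$. Given this, $|x_i|\le\delta$ with probability $\Omega(\delta)$. Steering then succeeds with probability at least $1/2$, by Lemma 4.1. This proves the first claim.

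The law of all reads from the block of $i$ depends only on $\operatorname{Var}\ell$. After successful steering, the factor (2) is $\exp(D\ell-p\ell^2/2)$, where $|D|\le\zeta$ and $p$ is determined by the indices read. By (1), replacing $D$ with zero changes the posterior by at most $\sigma\zeta$ in total variation. After this replacement, $\ell'$ is a centered Gaussian with variance
$$
\operatorname{Var}\ell'-\frac{p\operatorname{Cov}(\ell,\ell')^2}{1+p\operatorname{Var}\ell}.
$$
This is the same in both models. ∎

### A.3 Completing the Proof

Take one latent variable $\theta\sim\mathcal N(0,1)$ and two probes, $\theta$ and $\pm\theta$. Then $d=\Theta(m^2)$ and $\Sigma_\pm=I+v_\pm v_\pm^\top$, with $\|v_\pm\|^2=2(1+P)\le3$. The two main coordinates have covariance $\pm1$.

Use the overlap procedure as the mechanism. By Lemma A.1, every pair has overlap $\Omega(m^{-11})$, which exceeds $d^{-6}$ for large $m$. The two record laws are within $O(2^{-m})$. Distinguishing them therefore requires $\Omega(2^m)$ records. ∎

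To verify Remark 3.6, take $\rho=\zeta^2$. The mechanism compares $O(m)$ successive values of $D$ with $O(m)$ fixed thresholds. Given the past, each value has density at most $16/\zeta$. Thus some value is within $\zeta^{3/2}$ of a threshold with probability $O(m^2\sqrt\zeta)$.

While the runs on $x$ and $x'$ agree, their values of $D$ differ by at most $2\|x-x'\|$. This has expectation $O(\rho m)$, so it exceeds $\zeta^{3/2}$ with probability $O(m\sqrt\zeta)$. The mechanism is therefore $(\rho,O(m^22^{-m/2}))$-stable, and $2^m=\rho^{-1/2}$.

## Appendix B. Proof of Theorem 3.2

We first construct the instance. We then compare its records with an ideal process, simulate that process from LPN samples, and analyze the resulting test.

### B.1 The Construction

Set $V=100m$, $\sigma=m^{26}$ and $W=m^{34}$. Layer $0$ consists of a root $u_0$, with latent variable $\theta_{u_0}\sim\mathcal N(0,V)$. Layer $t\in[m]$ consists of nodes $v=(t,a,w)$, for $a\in\{0,1\}$ and $w\in[W]$, with $\theta_v\sim\mathcal N(0,\sigma^2)$.

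For a secret $s\in\{0,1\}^m$, there are three kinds of probes.

- For each $u$ in layer $t-1$ and each $v=(t,a,w)$, the *link* $(u,v)$ is $\theta_v-(-1)^{as_t}\theta_u$.
- For each $u$ in layer $t-1$ and each $a\in\{0,1\}$, the *balance* $(u,a)$ is $(-1)^{as_t}\theta_u$.
- For the root and each node $u$ in layer $m$, the *readout* of $u$ is $\theta_u$.

Each probe has its own block, so $d=O(m^{71})$. The covariance satisfies $I\preceq\Sigma_s\preceq d(2\sigma^2+1)I$. The target $y$ is the main coordinate of the readout of the root.

With probability $1/m$, the mechanism runs the overlap procedure. Otherwise it runs the following *main branch*. It draws $b\in\{0,1\}^m$ uniformly, and for $t=1,\dots,m$ performs three steps.

1. Read the main coordinates $x_1,\dots,x_W$ of the links from $u_{t-1}$ to the nodes $(t,b_t,w)$. Let $w^*$ be the first index with $|x_{w^*}|\le\delta$. Set $u_t=(t,b_t,w^*)$ and $R=\sum_{w\ne w^*}x_w/(\sigma^2+1)$.
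2. Steer the link $(u_{t-1},u_t)$ from $x_{w^*}$.
3. Steer the balance $(u_{t-1},b_t)$ from $-R$.

The record ends immediately if $w^*$ does not exist, if $|R|>\delta$, or if steering fails. After $m$ successful layers, the mechanism reads the main coordinate $z$ of the readout of $u_m$. It then reads $y$ if $|z|\le4\sqrt{V+m}$, and stops.

This mechanism does not depend on $s$. Any two distinct probes share at most one latent variable, with coefficients $\pm1$. Their variances and squared covariances are therefore independent of $s$. Lemma A.1 proves part 1 of the theorem. It also shows that the overlap branch can be simulated using $s=0$, with error $O(\sigma\zeta)$.

### B.2 The Ideal Process

Fix $b$, and put
$$
g_t=(-1)^{b_ts_t},\qquad \chi_t=g_1\cdots g_t,\qquad \psi_t=\chi_t\theta_{u_t},
$$
with $\chi_0=1$. Write $\chi=\chi_m=(-1)^{\langle b,s\rangle}$.

The reads in layer $t$ involve fresh latent variables, fresh noises, and the single earlier quantity $\varphi=g_t\theta_{u_{t-1}}$. The rejected nodes are never used again. After integrating them out, their links contribute a factor proportional to
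$$
\prod_{w\ne w^*}\exp\Big(-\frac{(x_w+\varphi)^2}{2(\sigma^2+1)}\Big)\ \propto\ \exp\Big(-R\varphi-\frac{W-1}{2(\sigma^2+1)}\varphi^2\Big).
$$
By (2), successful steering of the balance reduces this coefficient of $\varphi$ to at most $\zeta$ in absolute value. Likewise, the chosen link $\chi_t(\psi_t-\psi_{t-1})$ has a linear coefficient of absolute value at most $\zeta$.

By Claim 2.1, after $t$ successful layers the posterior density of $\psi=(\psi_0,\dots,\psi_t)$ is therefore proportional to $\exp(h^\top\psi-\frac12\psi^\top Q_t\psi)$, where $\|h\|_\infty\le3\zeta$ and
$$
\psi^\top Q_t\psi=\frac{\psi_0^2}V+\sum_{k=1}^t\Big[(1+p_k)(\psi_k-\psi_{k-1})^2+\frac{\psi_k^2}{\sigma^2}+a_k\psi_{k-1}^2\Big].\tag{3}
$$
Here $0\le p_k\le P$ and $0\le a_k\le P+W/\sigma^2$. These numbers are determined by the indices read, so **$Q_t$ can be computed without knowing $s$.**

Let $Q_t^0$ be the matrix of the form $\psi_0^2/V+\sum_{k\le t}(\psi_k-\psi_{k-1})^2$. It is the precision matrix of a standard Gaussian random walk started from $\mathcal N(0,V)$. Its inverse has trace $O(m^2)$, so $I\preceq O(m^2)Q_t^0$. All the additional coefficients in (3) are $O(m^{-5})$. Hence
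$$
Q_t^0\preceq Q_t\preceq\big(1+O(m^{-3})\big)Q_t^0.\tag{4}
$$

The *ideal process* follows the main branch with two changes.

- At the start of layer $t$, it draws $\varphi$ afresh from the centered Gaussian with variance $(Q_{t-1}^{-1})_{t-1,t-1}$.
- After layer $m$, it draws $\psi\sim\mathcal N(0,Q_m^{-1})$ afresh, and uses $z=\chi\psi_m+\xi$ and $y=\psi_0+\xi'$.

**Lemma B.1.** For every $s$ and $b$, the main branch and the ideal process are within total variation $\operatorname{poly}(m)2^{-m}$.

*Proof.* By (1) and (4), setting $h=0$ changes the posterior by at most $\operatorname{poly}(m)\zeta$, for every successful history. When $h=0$, the variable $\varphi=\chi_t\psi_{t-1}$ has the law used by the ideal process, whatever the sign $\chi_t$. The pair $(z,y)$ also has its ideal law. Sum these errors over the $m+1$ stages. ∎

**Lemma B.2.** The ideal process completes all $m$ layers with probability $1-O(1/m)$.

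*Proof.* We show that each layer fails with probability $O(m^{-2})$. By (4), $\mathbb E\varphi^2\le V+m$. Given $\varphi$, the values $x_w$ are independent with law $\mathcal N(-\varphi,\sigma^2+1)$.

If $|\varphi|\le\sigma$, each $x_w$ lies in $[-\delta,\delta]$ with probability $\Omega(\delta/\sigma)$. Since $W\delta/\sigma=m$, the index $w^*$ exists except with probability $e^{-\Omega(m)}+O(m/\sigma^2)$.

When $w^*$ exists, $|R|\le(|\sum_wx_w|+\delta)/\sigma^2$. This bound has expectation
$$
O\big(\sqrt W/\sigma+W\sqrt m/\sigma^2\big)=O(m^{-9}).
$$
So $|R|>\delta$ with probability $O(m^{-2})$.

The chosen link equals $x_{w^*}$ minus its noise. Its absolute value is at most $\delta$ plus the largest absolute value among $W$ standard Gaussians, which has expectation $O(\sqrt{\log m})$. The balance equals $\varphi$, and $\mathbb E|\varphi|=O(\sqrt m)$. By Lemma 4.1, both steering steps fail with probability $O(m^{-2})$. ∎

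After any successful history, (4) shows that the ideal covariance of $(y,\chi z)$ is within a factor $1+o(1)$, in the positive semidefinite order, of
$$
\begin{pmatrix}V&V\\V&V+m\end{pmatrix}.
$$
The law of $z$ does not depend on $s$. Given the history and $z$,
$$
y\sim\mathcal N(\chi\mu,\nu^2),\qquad \mu=(1+o(1))\frac{V}{V+m}z,\qquad \nu^2=(1+o(1))\frac{Vm}{V+m}.\tag{5}
$$
Both $\mu$ and $\nu$ can be computed from $Q_m$ and $z$. Whenever $y$ is read, $|\mu|/\nu=O(1)$.

### B.3 Simulation from a Noisy Parity

**Lemma B.3.** There is a polynomial-time map from one LPN sample to a record whose law is within total variation $\exp(-\Omega(\log^2m))$ of the true record law, for every $s$. If the input label is uniform, then in the main branch the sign of $y$ is uniform given $|y|$ and the preceding history.

*Proof.* Simulate the overlap branch with $s=0$. For the main branch, take $b$ from the sample and run the ideal process up to the read of $y$. None of this requires $s$.

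The law of $|y|$ in (5) does not depend on $\chi$, so draw $a$ from this law. The required conditional probability of $y=\chi a$ is
$$
q=\big(1+e^{-2\mu a/\nu^2}\big)^{-1}.
$$
If $q\in[\eta,1-\eta]$, output $\tilde\chi a$ with probability $(q-\eta)/(1-2\eta)$, and output $-\tilde\chi a$ otherwise. Since $\tilde\chi=\chi$ with probability $1-\eta$, the output equals $\chi a$ with probability exactly $q$.

If $q\notin[\eta,1-\eta]$, output $\tilde\chi a$. This case requires $2|\mu|a/\nu^2>\log((1-\eta)/\eta)$, and hence $a/\nu=\Omega(\log m)$. It has probability $\exp(-\Omega(\log^2m))$. Lemmas A.1 and B.1 now give the first claim.

In all cases, $y$ is $\tilde\chi$ times a quantity generated without using $\tilde\chi$. This gives the second claim. ∎

### B.4 Completing the Proof

*The optimal score.* Consider the predictor that outputs $\chi\mu$ in the main branch and zero in the overlap branch. Under the ideal process, its expected gain given the history is $\mu^2$. By Lemma B.2 and (5), its score there is at least
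$$
(1-o(1))\,\frac{100}{101}\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le4\}\big]\ge0.988-o(1).
$$
The integrand defining the score has polynomially bounded second moments in both processes. By Lemma B.1 and Cauchy–Schwarz, the true score differs by $o(1)$. Hence $\operatorname{Score}(f^\star)\ge0.98$.

*A bounded statistic.* For a predictor $f$, let $\bar f$ be its truncation to $[-m,m]$, and define
$$
Z(f)=\frac{2y\bar f-\bar f^2}{V+1}\,\mathbf 1\{y\text{ is read in the main branch},\ |y|\le m\}.
$$
Then $|Z(f)|\le3m^2/V$. When $|y|\le m$, truncation does not increase the squared error. On the overlap branch, and when $|y|>m$, the gain $y^2-(y-f)^2$ is at most $y^2$. The branch is independent of $x$, and $y\sim\mathcal N(0,V+1)$. Therefore
$$
\operatorname{Score}(f)\le\mathbb EZ(f)+O(1/m).\tag{6}
$$
Conversely, predicting $\bar f$ in the main branch and zero otherwise gives score at least $\mathbb EZ(f)-o(1)$. The branch can be recognized from the length of the history.

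*Exhaustive search.* There are $2^m$ candidate conditional means, one for each secret. By Hoeffding's inequality, $m^4$ records estimate all their values of $\mathbb EZ$ to within $o(1)$, with probability $1-o(1)$. Choosing the best candidate and truncating it as above completes part 2.

*Hardness.* Given a polynomial-time learner, convert the input samples into records by Lemma B.3 and train a predictor $f$. Average $Z(f)$ over $m^4$ further records, and accept if the average exceeds $0.005$. By Hoeffding's inequality, the average is within $m^{-1/2}$ of its expectation with probability $1-o(1)$.

If the labels are uniform, the sign symmetry in Lemma B.3 gives $\mathbb EZ(f)\le0$ for every $f$. The test then accepts with probability $o(1)$.

If the samples come from LPN, the polynomially many simulated records are jointly within $o(1)$ of true records. By (6), the test accepts with probability at least $\Pr[\operatorname{Score}(f)\ge0.01]-o(1)$. Assumption 3.1 forces this probability to be $o(1)$, which proves part 3. ∎

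## Appendix C. Proof of Theorem 3.5

### C.1 Proof of Lemma 4.2

Let $\mathcal G$ be the event that $\Pr_{\tilde x}[\tau(x')\ne\tau(x)]\le1/324$. Markov's inequality gives $\Pr[\mathcal G^c]\le324\beta$.

Fix $x$ and coins in $\mathcal G$. Then $F=f_{\tau(x)}(x')$ is a polynomial of degree at most two in the Gaussian vector $\tilde x$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that every such polynomial satisfies $\mathbb EF^4\le81(\mathbb EF^2)^2$. By Cauchy–Schwarz,
$$
\mathbb E_{\tilde x}\big[F^2\mathbf 1\{\tau(x')\ne\tau(x)\}\big]\le\tfrac9{18}\,\mathbb E_{\tilde x}F^2.
$$
It follows that
$$
\mathbb E_{\tilde x}f_{\tau(x')}(x')^2\ge\tfrac12\,\mathbb E_{\tilde x}F^2\ge\tfrac12\operatorname{Var}_{\tilde x}F.
$$
Now average over $x$ and the coins, noting that $x'$ has the same law as $x$ and is independent of the coins. ∎

### C.2 Removing Rare Pairs

There are $2^{d^3}$ possible sets $\mathcal A$. For each, consider the $d^3$ events that the cut record uses a given triple, and the event that the record is shortened. By Hoeffding's inequality, with probability at least $0.99$, all their frequencies in the first $n$ records are within $\gamma/2$ of their probabilities. We condition on such an outcome, which fixes the final $\mathcal A$.

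Each deletion shortens fewer than $\gamma n$ records. Thus a fresh record is shortened with probability at most $d^3\gamma+\gamma/2<\alpha$. Every pair of overlap at least $\alpha$ therefore occurs in some record that is not shortened, and so belongs to $E_d$.

Each remaining triple is used by a fresh cut record with probability at least $\gamma/2$. Since $324\beta\le\gamma/4$ for $\beta=\alpha/(3000d^3)$,
$$
\Pr[\mathcal G\text{ holds and the cut record uses }(t,j,i)]\ge\gamma/4\quad\text{for all }(t,j,i)\in\mathcal A.\tag{7}
$$
The decision to cut before step $t$ depends only on $i_1,\dots,i_t$, which are chosen before $x_{i_t}$ is read. Hence cutting at $\mathcal A$ and stopping at a fixed depth gives another sequential mechanism, to which Claim 2.1 applies.

### C.3 Curvature at Every Depth

*The regressions.* Fix $t$, $j$ and $N$ as in Algorithm 1. Let $B$ be the event that the cut record has $i_t=j$. On $B$, let $T=T_{t-1}$ and $w=\Sigma_T^{-1}x_T$, padded to $\mathbb R^N$. Put $A=\mathbb E[\mathbf 1_Bww^\top]$. The conditional mean and variance of $x_j$ from Claim 2.1 give
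$$
A\,\Sigma_{Nj}=\mathbb E[\mathbf 1_Bx_jw],\qquad
\Sigma_{jj}=\mathbb E\big[(x_j-\Sigma_{jN}w)^2+\Sigma_{jT}\Sigma_T^{-1}\Sigma_{Tj}\,\big|\,B\big].\tag{8}
$$
For a fixed $T$ and a vector $a\in\mathbb R^N$,
$$
\operatorname{Var}_{\tilde x}\big(a_T^\top\Sigma_T^{-1}x'_T\big)=\rho^2a_T^\top\Sigma_T^{-1}a_T\ge\rho^2\|a_T\|^2/\kappa.
$$
Apply Lemma 4.2 to $\mathbf 1_B\,a^\top w$, and then apply (7) to each coordinate of $a$. This yields
$$
A\succeq\frac{\rho^2\gamma}{8\kappa}I\succeq\lambda I.\tag{9}
$$

*The likelihood.* Let $\Delta$ be symmetric and supported on $E_t$, and now put $T=T_t$. Up to terms free of $\Gamma$, the loss $\mathcal L_t(\Gamma)$ is minus twice the log density of the record stopped at depth $t$. This density integrates to one for every $\Gamma$ near $\Sigma$. Differentiating the integral twice along $\Delta$, which Gaussian tails justify, gives
$$
\mathbb E\,\partial_\Delta\mathcal L_t(\Sigma)=0,\qquad
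\mathbb E\,\partial_\Delta^2\mathcal L_t(\Sigma)=\tfrac12\,\mathbb E\big(\partial_\Delta\mathcal L_t(\Sigma)\big)^2.
$$
The first derivative is the quadratic polynomial
$$
\operatorname{tr}(\Sigma_T^{-1}\Delta_T)-x_T^\top\Sigma_T^{-1}\Delta_T\Sigma_T^{-1}x_T.
$$
Evaluate it at $x'$, with $T$ fixed. Its variance over $\tilde x$ is at least the variance of its quadratic part in $\tilde x$, which is
$$
2\rho^4\big\|\Sigma_T^{-1/2}\Delta_T\Sigma_T^{-1/2}\big\|_F^2\ge2\rho^4\|\Delta_T\|_F^2/\kappa^2.
$$
Lemma 4.2 and (7) therefore give
$$
\mathbb E\,\partial_\Delta^2\mathcal L_t(\Sigma)\ge\frac12\cdot\frac12\cdot\frac{2\rho^4}{\kappa^2}\cdot\frac\gamma4\,\|\Delta\|_F^2=\lambda\|\Delta\|_F^2.\tag{10}
$$

### C.4 Completing the Proof

All exponents below are absolute constants, independent of $t$. Let $F_t$ be the average of $\mathcal L_t$ over the second half of the records.

*Concentration.* Consider the entries of $\nabla F_t(\Sigma)$ and $\nabla^2F_t(\Sigma)$, the frequencies of the events $B$, and the empirical moments in (8), all evaluated at the true $\Sigma$. These are $\operatorname{poly}(d)$ averages of independent variables with variance $\Lambda^{O(1)}$. By Chebyshev's and Markov's inequalities, with probability at least $0.98$:

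- each average is within $\Lambda^{O(1)}/\sqrt n$ of its expectation;
- the average of $\|x\|^2$ is at most $100d\kappa$.

We work on this event.

*The refinement step.* If $\|\Gamma-\Sigma\|_F\le1/2$ on $E_t$, then $\Gamma_{T_t}\succeq I/2$ for every record. The third derivative of $\mathcal L_t$ in unit Frobenius directions is then $O(1+\|x\|^2)$. So the Hessian of $F_t$ is $O(d\kappa)$-Lipschitz in this region. By (10) and the choices of $r$ and $n$, the function $F_t$ is $(\lambda/2)$-strongly convex within distance $2r$ of $\Sigma$.

Suppose refinement starts within distance $r$ of $\Sigma$. Its feasible ball contains $\Sigma$ and lies in this region of strong convexity. Projected gradient descent thus reaches accuracy $1/n$ in polynomial time. The output satisfies $F_t(\hat\Sigma)\le F_t(\Sigma)+1/n$, so on $E_t$,
$$
\|\hat\Sigma-\Sigma\|_F\le\frac{4\|\nabla F_t(\Sigma)\|_F}\lambda+\frac2{\sqrt{\lambda n}}\le\frac{\Lambda^{C_1}}{\sqrt n}=:e_*,\tag{11}
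$$
for an absolute constant $C_1$. This bound does not depend on the error at earlier depths.

*The extension step.* Suppose (11) holds at depth $t-1$, which is vacuous for $t=1$. Since $e_*\le1/2$, we have $\|\hat w-w\|\le2e_*\|x\|$ in every record. The empirical normal equations therefore differ from the first equation in (8) by at most $\Lambda^{O(1)}e_*$. By (9), for $C$ large enough,
$$
\|\hat a-\Sigma_{Nj}\|\le\Lambda^{O(1)}e_*.
$$
The second equation in (8), together with $\Pr[B]\ge\gamma/2$, gives a bound of the same form for $\Sigma_{jj}$.

The extended estimate is thus within $\Lambda^{O(1)}e_*$ of $\Sigma$ on $E_t$. For a large enough absolute constant $C$, this is at most $r$. Refinement then restores (11) at depth $t$.

By induction, (11) holds at depth $d$. Taking $C\ge2C_1$ gives $e_*\le\epsilon$, which proves the theorem. ∎
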